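\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\Vert #1\Vert_\infty}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sgn}{Sgn}
\DeclareMathOperator{\cut}{cut}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short convergence proof for the simple iterative algorithm]{A short convergence proof for the simple iterative algorithm for maxcut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Shao, Zhang and Zhang that their simple iterative (SI) algorithm for maxcut reaches local optima in finitely many steps. The original proof rests on solving the inner subproblem in closed form. We replace that calculation by comparing a solution with two of its truncations, which handles every exponent $p\in[1,\infty]$ at once. The subgradient selection is then examined at two vertices only, and a single inequality gives both discrete and continuous local optimality. Independently, we recover the closed form from the equality case of H\"older's inequality.
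\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

Let $G=(V,E)$ be a simple undirected graph on $V=\{1,\ldots,n\}$ with edge weights $w_{ij}=w_{ji}\ge0$, and put $w_{ij}=0$ when $\{i,j\}\notin E$. The maxcut problem asks for a set $S\subset V$ with the largest value of
\[
\cut(S)=\sum_{i\in S,\; j\notin S}w_{ij}.
\]

The problem is NP-hard \cite{Kar72}, and large instances are treated either by discrete search \cite{MH17} or by continuous optimization. Most continuous methods solve a relaxation and then round it, as in the semidefinite \cite{GW95}, rank-two \cite{BMZ01} and spectral \cite{Tre12} approaches. The simple iterative (SI) algorithm of Shao, Zhang and Zhang \cite{SZZ24} works instead with an exact fractional formulation, to which it applies a linearized Dinkelbach iteration \cite{Din67} on the unit sphere of a $p$-norm. Their main theorem \cite[Theorem 3.7]{SZZ24} says that after finitely many steps the objective value is constant and every iterate is locally optimal, both under single sign flips and in $\mathbb{R}^n$.

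The proof in \cite{SZZ24} first solves the inner subproblem, by a rearrangement argument and an analysis of optimality conditions in three scenarios. From the resulting formulas it deduces that consecutive objective values are separated by a member of a fixed finite set. This matters most for $1<p<\infty$, where the iterates themselves are not confined to an evident finite set. It then compares the selected subgradient with the whole subdifferential at an arbitrary point, and proves the two kinds of local optimality separately. The later analyses for the anti-Cheeger cut \cite{SY21} and the balanced cut \cite{SY24} also build on the closed form.

In this work we prove the same theorem, for the same algorithm, with three simplifications. First, the inner subproblem is not solved: the separating number is obtained by truncating an arbitrary solution (see Lemma~\ref{lem:trunc}). This needs no sorting, no derivatives and no distinction between values of $p$, and it removes the longest part of the original proof. Second, the selection rule is studied only at cut vectors, and no other subgradient is considered (see Lemma~\ref{lem:select}). Finally, both kinds of local optimality follow from one inequality (see Lemma~\ref{lem:local}). The proof relies on no cited result.

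Two ideas are retained from \cite{SZZ24}: separating consecutive values by a finite set, and inspecting the first or last vertex of a level set. The subgradients involved are the greedy vectors of the cut function \cite{Edm70,Lov83}, and the influence of the greedy order on local optimality is familiar from the submodular-supermodular procedure \cite{NB05,IB12}. Discrete and continuous local optima were related for the Cheeger cut in \cite{BLUB12}. Truncation is of course a standard device in variational problems. Our observation is that here it does all the work of the closed form.

Section~\ref{sec:conti} recalls the continuous problem and gives a test for local optimality. Section~\ref{sec:si} states the algorithm and proves its convergence (see Theorem~\ref{thm:main}). Section~\ref{sec:exact}, which that proof does not use, gives a short derivation of the closed form. Section~\ref{sec:conclusion} contains closing remarks.

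\section{The equivalent continuous problem}
\label{sec:conti}

Let
\[
I(\vec x)=\sum_{\{i,j\}\in E}w_{ij}|x_i-x_j|,
\]
and for $\vec x\ne\vec 0$ let
\[
h(\vec x)=\frac{\vec x}{\norm{\vec x}},\qquad F(\vec x)=\frac{I(\vec x)}{\norm{\vec x}}=I(h(\vec x)).
\]
We call $\vec z\in\{-1,1\}^n$ a \emph{cut vector}. It satisfies $F(\vec z)=2\cut(\{i:z_i=1\})$. The convex function $I$ attains its maximum over $[-1,1]^n$ at a cut vector, so $\max F$ is twice the maximum cut value.

Let $T_i$ change the sign of the $i$-th coordinate, and put
\[
C=\{\vec x\ne\vec 0:\ F(T_i\vec x)\le F(\vec x)\text{ for all }i\in V\}.
\]
For a cut vector $\vec z$, the gain in cut value from moving $i$ to the other side is
\[
g_i(\vec z)=z_i\sum_j w_{ij}z_j.
\]

\begin{lemma}[local optimality]
\label{lem:local}
Let $\vec z=h(\vec x)$ be a cut vector with $g_i(\vec z)\le0$ for all $i$. Then $\vec x\in C$, and $\vec x$ maximizes $F$ on the orthant $\{\vec y\ne\vec0: y_iz_i\ge0\text{ for all }i\}$. In particular, $\vec x$ is a local maximizer of $F$.
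\end{lemma}

\begin{proof}
Let $y_i=(1-t_i)z_i$, where all $t_i\ge0$ and $t_i+t_j\le2$ on every edge. On an edge with $z_i=z_j$ we have $|y_i-y_j|\le t_i+t_j$. On an edge with $z_i=-z_j$ we have $|y_i-y_j|=2-(t_i+t_j)$. Therefore
\[
I(\vec y)-I(\vec z)\le\sum_{\{i,j\}\in E}w_{ij}z_iz_j(t_i+t_j)=\sum_i t_i\,g_i(\vec z)\le0.
\]
This applies to $\vec y=T_i\vec z$, for which $t_i=2$ and the other $t_j$ vanish. It also applies to every $\vec y$ in the orthant with $\norm{\vec y}=1$, for which all $t_j\in[0,1]$. Both claims follow because $F$ is invariant under scaling.
\end{proof}

\section{The simple iterative algorithm}
\label{sec:si}

We first recall the algorithm of \cite{SZZ24}. Put $\sign(t)=1$ for $t\ge0$ and $\sign(t)=-1$ for $t<0$. Put $\sgn(t)=\{\sign(t)\}$ for $t\ne0$ and $\sgn(0)=[-1,1]$, and let $\sgn(\vec v)$ be the box $\prod_i\sgn(v_i)$. The subdifferential $\partial I(\vec x)$ consists of the vectors $\vec s$ with
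\[
s_i=\sum_{j:\{i,j\}\in E}w_{ij}\zeta_{ij},\qquad \zeta_{ij}=-\zeta_{ji}\in\sgn(x_i-x_j).
\]
For such a vector the inner product $(\vec y,\vec s)$ equals $\sum_{\{i,j\}\in E}w_{ij}\zeta_{ij}(y_i-y_j)$, so
\begin{equation}\label{eq:sub}
(\vec x,\vec s)=I(\vec x),\qquad (\vec y,\vec s)\le I(\vec y)\quad\text{for all }\vec y\in\mathbb{R}^n.
\end{equation}

A subgradient at $\vec x\ne\vec0$ is selected as follows. Define
\[
p_i=\sum_{j:\,x_j<x_i}w_{ij}-\sum_{j:\,x_j>x_i}w_{ij},\qquad q_i=\sum_{j:\,x_j=x_i}w_{ij},
\]
and
\begin{equation}\label{eq:pbar}
\bar p_i=
\begin{cases}
p_i\mp q_i,&\text{if }x_i=\pm\norm{\vec x},\\
p_i+\sign(p_i)q_i,&\text{if }|x_i|<\norm{\vec x}.
\end{cases}
\end{equation}
Let $\Sigma(\vec x)$ be the set of orderings $\sigma$ of $V$ along which the pairs $(x_i,\bar p_i)$ are lexicographically nondecreasing. Note that $\Sigma(h(\vec x))=\Sigma(\vec x)$. For an ordering $\sigma$, set
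\begin{equation}\label{eq:ssigma}
s_i^\sigma=\sum_{j\text{ before }i}w_{ij}-\sum_{j\text{ after }i}w_{ij}.
\end{equation}
Every $\sigma\in\Sigma(\vec x)$ sorts the entries of $\vec x$, and hence gives $\vec s^\sigma\in\partial I(\vec x)$.

Fix $p\in[1,\infty]$. Starting from any $\vec x^0\ne\vec0$, $r^0=F(\vec x^0)$ and any $\vec s^0\in\partial I(\vec x^0)$, the SI algorithm is
\begin{equation}\label{eq:si}
\left\{
\begin{aligned}
\vec x^{k+1}&\in\partial X_p^{k+1},\\
r^{k+1}&=F(\vec x^{k+1}),\\
\vec s^{k+1}&=\vec s^\sigma,\quad\sigma\in\Sigma(\vec x^{k+1}).
\end{aligned}
\right.
\end{equation}
Here $X_p^{k+1}$ is the solution set of the inner subproblem
\begin{equation}\label{eq:inner}
\min_{\|\vec x\|_p=1}\{r\norm{\vec x}-(\vec x,\vec v)\}
\end{equation}
with $r=r^k$ and $\vec v=\vec s^k$, and $\partial X_p^{k+1}$ consists of the solutions $\vec x$ for which $h(\vec x)$ is an extreme point of the convex hull of $h(X_p^{k+1})$. In \cite{SZZ24} one takes the vertices of $h(X_p^{k+1})$ itself, which is a polytope when $r^k>0$. The convex hull serves only to give this rule a meaning when $r^k=0$ as well. All remaining choices in \eqref{eq:si} are arbitrary. We write $\vec z^k=h(\vec x^k)$.

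\subsection{Truncation in the inner subproblem}

Put
\[
\varphi(\vec y)=(\vec y,\vec v)-r\norm{\vec y},\qquad \lambda=\max_{\|\vec y\|_p=1}\varphi(\vec y).
\]
By homogeneity, $\varphi(\vec y)\le\lambda\|\vec y\|_p$ for all $\vec y$. For $\vec y\neq\vec 0$, equality holds exactly when $\vec y/\|\vec y\|_p$ solves \eqref{eq:inner}.

\begin{lemma}[truncation]
\label{lem:trunc}
Suppose $\lambda\ge0$. Let $\vec x$ solve \eqref{eq:inner}, and let $\vec z=h(\vec x)$. Define $\vec u\in\{-1,0,1\}^n$ by $u_i=z_i$ if $|z_i|=1$, and $u_i=0$ otherwise. Then
\[
r\le(\vec u,\vec v)\le(\vec z,\vec v).
\]
\end{lemma}

\begin{proof}
Whenever $|y_i|\le|z_i|$ for all $i$, we have
\[
\varphi(\vec y)\le\lambda\|\vec y\|_p\le\lambda\|\vec z\|_p=\varphi(\vec z).
\]
Take $\vec y=\vec z-\epsilon\vec u$ with $\epsilon>0$ small. Then $\norm{\vec y}=1-\epsilon$, so $\varphi(\vec y)-\varphi(\vec z)=\epsilon(r-(\vec u,\vec v))$, which gives the first inequality. Taking $\vec y=\vec u$ gives the second, since $\norm{\vec u}=\norm{\vec z}$.
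\end{proof}

At step $k$ of \eqref{eq:si}, Eq.~\eqref{eq:sub} gives $\varphi(\vec x^k)=0$, and thus $\lambda\ge0$. Let $\vec u^{k+1}$ be the vector that Lemma~\ref{lem:trunc} attaches to $\vec x^{k+1}$, and put $c^k=(\vec u^{k+1},\vec s^k)$. The lemma and Eq.~\eqref{eq:sub} yield
\begin{equation}\label{eq:chain}
r^k\le c^k\le(\vec z^{k+1},\vec s^k)\le I(\vec z^{k+1})=r^{k+1}.
\end{equation}

\begin{lemma}
\label{lem:stall}
If $r^{k+1}=r^k$, then \textup{(1)} $\vec z^{k+1}$ is a cut vector, and \textup{(2)} $z_i^ks_i^k\ge0$ for all $i$.
\end{lemma}

\begin{proof}
Equality in \eqref{eq:chain} gives $\varphi(\vec z^{k+1})=0$, so $\lambda=0$. Hence $h(X_p^{k+1})$ is the set of maximizers of $(\vec y,\vec s^k)$ subject to $\norm{\vec y}=1$, that is,
\[
h(X_p^{k+1})=\{\vec y\in\sgn(\vec s^k):\norm{\vec y}=1\}.
\]
Its convex hull is the box $\sgn(\vec s^k)$, whose vertices are cut vectors. This proves (1). The set also contains $\vec z^k$, because $\varphi(\vec z^k)=0$. This proves (2).
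\end{proof}

\subsection{Subgradient selection and finite-step convergence}

\begin{lemma}[subgradient selection]
\label{lem:select}
Let $\vec z$ be a cut vector and $\sigma\in\Sigma(\vec z)$. If $z_is_i^\sigma\ge0$ for all $i$, then $g_i(\vec z)\le0$ for all $i$.
\end{lemma}

\begin{proof}
At a cut vector, Eq.~\eqref{eq:pbar} reads $\bar p_i=-\sum_jw_{ij}z_j$, so $g_i(\vec z)=-z_i\bar p_i$. Fix $i$. In the ordering $\sigma$, let $a$ be the first vertex of value $1$ if $z_i=1$, and the last vertex of value $-1$ if $z_i=-1$. Each side of the cut is sorted by $\bar p$, so in both cases $z_i\bar p_i\ge z_a\bar p_a$. All vertices before $a$ have value $-1$ and all vertices after $a$ have value $1$, so Eq.~\eqref{eq:ssigma} gives $s_a^\sigma=-\sum_jw_{aj}z_j=\bar p_a$. Thus $z_i\bar p_i\ge z_as_a^\sigma\ge0$.
\end{proof}

We can now prove \cite[Theorem 3.7]{SZZ24}.

\begin{theorem}[finite-step local convergence]
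\label{thm:main}
Let $p\in[1,\infty]$ and $\vec x^0\in\mathbb{R}^n\setminus\{\vec0\}$. In every run of \eqref{eq:si} the sequence $\{r^k\}$ is nondecreasing, and there are $N\in\mathbb{Z}^+$ and $r^*\in\mathbb{R}$ with the following property. For each $k>N$ we have $r^k=r^*$, and $\vec x^{k+1}$ is a multiple of a cut vector, belongs to $C$, and is a local maximizer of $F$ on $\mathbb{R}^n\setminus\{\vec0\}$.
\end{theorem}

\begin{proof}
By \eqref{eq:chain}, $r^0\le c^0\le r^1\le c^1\le\cdots$. For $k\ge1$ the number $c^k$ has the form $(\vec u,\vec s^\sigma)$ with $\vec u\in\{-1,0,1\}^n$ and $\sigma$ an ordering of $V$. There are finitely many such numbers, so $\{c^k\}$ is eventually constant. Hence so is $\{r^k\}$, say for $k>N$.

For such $k$ we have $r^k=r^{k+1}=r^{k+2}$. By Lemma~\ref{lem:stall}, the first equality shows that $\vec z^{k+1}$ is a cut vector, and the second shows that $z_i^{k+1}s_i^{k+1}\ge0$ for all $i$. Lemma~\ref{lem:select} gives $g_i(\vec z^{k+1})\le0$ for all $i$, and Lemma~\ref{lem:local} applies to $\vec x^{k+1}$.
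\end{proof}

\begin{remark}
The proof provides a stopping test: whenever $r^k=r^{k+1}=r^{k+2}$, the point $\vec x^{k+1}$ gives a locally optimal cut. If the weights are integers with sum $W$, the test succeeds for some $k\le6W+2$. Indeed, the $2W+2$ integers $c^1\le c^4\le\cdots\le c^{6W+4}$ lie in $[0,2W]$. So $c^j=c^{j+3}$ for some $j\le6W+1$, and we may take $k=j+1$.
\end{remark}

\section{The exact solution revisited}
\label{sec:exact}

The closed form of \cite[Theorem 3.3]{SZZ24} is still what one uses to run the algorithm, and it too has a short proof. Assume $0<r\le\|\vec v\|_1$, as in that theorem, and write $t_+=\max\{t,0\}$. The function $t\mapsto\sum_i(|v_i|-t)_+$ decreases strictly and continuously from $\|\vec v\|_1$ to $0$ on $[0,\norm{\vec v}]$. Hence there is a unique $\tau\in[0,\norm{\vec v})$ with
\begin{equation}\label{eq:tau}
\sum_i(|v_i|-\tau)_+=r,
\end{equation}
and $\tau=0$ exactly when $r=\|\vec v\|_1$. This is the well-known threshold for the Euclidean projection of $\vec v$ onto the $\ell_1$-ball of radius $r$ \cite{DSSC08}, and the splitting of $|v_i|$ used below is the associated Moreau decomposition.

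\begin{theorem}[exact solution]
\label{thm:exact}
A vector $\vec x$ with $\|\vec x\|_p=1$ solves \eqref{eq:inner} if and only if $\vec z=h(\vec x)$ satisfies $z_iv_i\ge0$ for all $i$, together with the following condition.
\begin{enumerate}
\item For $\tau>0$ and $1<p<\infty$: $|z_i|^{p-1}=\min\{1,|v_i|/\tau\}$ for all $i$.
\item For $\tau>0$ and $p=1$: $|z_i|=1$ if $|v_i|>\tau$, and $z_i=0$ if $|v_i|<\tau$.
\item For $\tau=0$ or $p=\infty$: $|z_i|=1$ if $v_i\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $b_i=\min\{|v_i|,\tau\}$, so that $|v_i|=b_i+(|v_i|-\tau)_+$, and let $p'$ be the conjugate exponent of $p$. For $\norm{\vec z}=1$, Eq.~\eqref{eq:tau} and H\"older's inequality give
\[
\varphi(\vec z)\le\sum_i|z_i||v_i|-\sum_i(|v_i|-\tau)_+\le\sum_i|z_i|b_i\le\|\vec b\|_{p'}\|\vec z\|_p.
\]
The first two inequalities are equalities exactly when all $z_iv_i\ge0$ and $|z_i|=1$ whenever $|v_i|>\tau$. At least one index has $|v_i|>\tau$. The last inequality is always an equality if $\tau=0$. If $\tau>0$, equality there means:
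\begin{itemize}
\item for $1<p<\infty$, that $|z_i|^{p-1}$ is proportional to $b_i$, where an index with $|v_i|>\tau$ forces the factor to be $1/\tau$;
\item for $p=1$, that $z_i=0$ whenever $b_i<\tau$;
\item for $p=\infty$, that $|z_i|=1$ whenever $b_i>0$.
\end{itemize}
So equality holds throughout exactly under the stated conditions. In each case some $\vec z$ with $\norm{\vec z}=1$ meets them. Hence $\lambda=\|\vec b\|_{p'}$, and the conditions describe all the solutions.
\end{proof}

\begin{remark}
For $\tau>0$, the indices $m_0$ and $m_1$ of \cite{SZZ24} count the entries with $|v_i|\ge\tau$ and with $|v_i|>\tau$, respectively. If $|v_1|\ge\cdots\ge|v_n|$, then Eq.~\eqref{eq:tau} gives $\tau=(\sum_{j\le m_0}|v_j|-r)/m_0$. With this substitution, conditions (1)--(3) become the formulas for Scenarios 1--3 of that paper.
\end{remark}

\section{Conclusion and outlook}
\label{sec:conclusion}

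The finite-step local convergence of SI has been proved without solving its inner subproblem. The only property of the $p$-norm used, beyond its being a norm, is that it does not increase when the absolute values of the coordinates decrease. Theorem~\ref{thm:main} therefore holds, with the same proof, for every norm with this property, including weighted $p$-norms with positive weights. It would be natural to try the truncation argument on the iterations of \cite{SY21,SY24}. There the subgradients depend on $r^k$, so the counting step would have to be modified, and we have not done this here.

\end{document}
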